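# The Optimal Depth of Mamba+AUSSM Hybrids on Regular Languages Is Uncomputable

Claude

*Autonomous unpublished manuscript*

## Abstract

Stacks that mix Mamba layers with adaptive unitary (AUSSM) layers recognize every solvable regular language. We ask whether the smallest sufficient depth can be computed from the language, and prove that it cannot. We study diagonal layers with unrestricted pointwise maps and no convolution. At logarithmic precision, meaning fixed width, polynomially bounded states and tolerance to inverse-polynomial rounding errors, it is undecidable whether two layers suffice. More generally, for every $k\ge2$, no algorithm separates the solvable languages recognized by $k$ AUSSM layers from those recognized by no hybrid with $\lfloor(4k-2)/3\rfloor$ layers. The optimal depth at this precision therefore has no computable approximation within any factor below $4/3$. For hybrids that reach finitely many states in exact arithmetic, it is undecidable whether four layers suffice. The proofs encode tiling problems in partial permutations and use a volume argument to remove layers from a stack.

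## 1 Introduction

The languages that a state space model (SSM) can recognize depend on the spectrum of its recurrence. The non-negative gates of Mamba [2] implement resets, but at finite precision they cannot count modulo an integer [3]. Karuvally et al. [1] supplied the missing operation with the Adaptive Unitary SSM (AUSSM), whose gates are input-dependent rotations. Using the Krohn–Rhodes theorem [4], they showed that hybrids of the two layer types recognize all solvable regular languages. They left open how the blocks should be combined, and their algorithmic experiments search over the four possible two-block arrangements.

One could hope to replace this search by a calculation. For the word problem of a finite group at finite precision, the optimal number of complex diagonal layers is the derived length of the group [5]. For C-RASP, a model of transformers, expressibility of a regular language is decidable [6].

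In this work we show that **no such calculation exists for hybrids**, in the layer model of §2. At logarithmic precision, it is undecidable whether any of the four two-block arrangements recognizes a given solvable language, and the optimal depth cannot be computably approximated within a factor below $4/3$ (Theorem 1). The lower bounds allow arbitrary real angles, arbitrary decay rates and parameters that depend on the sequence length. Undecidability persists at four layers when the set of reachable states must be finite (Theorem 2).

The difficulty comes from moves that an automaton forbids. A unitary layer acts invertibly on every token, so it has to extend the partial transitions of the automaton to permutations. We construct automata that have an economical extension if a tile set tiles the plane periodically, and that defeat every shallow hybrid if it does not tile the plane at all.

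## 2 Background and Motivation

As in [5], we absorb the mixing, normalization and skip connections of each block into unrestricted pointwise maps. As in [1, 3], we omit the short convolution.

**Definition 1 (Hybrid).** A hybrid with *pattern* $\pi\in\{\mathtt a,\mathtt m\}^k$ has states $x^\ell_t\in\mathbb C^{n_\ell}$ for $1\le\ell\le k$, with fixed initial values. On the letter $\sigma_t$ it computes
$$x_t^\ell=A^\ell(\sigma_t,x_t^{<\ell})\odot x_{t-1}^\ell+B^\ell(\sigma_t,x_t^{<\ell}).$$
The *gate* $A^\ell$ and the *drive* $B^\ell$ are Borel maps. The entries of $A^\ell$ have modulus one if $\pi_\ell=\mathtt a$ (AUSSM), and lie in $[0,1]$ if $\pi_\ell=\mathtt m$ (Mamba). An arbitrary function of the final state and the last letter accepts or rejects a nonempty word.

**Definition 2 (Precision).** An *$\varepsilon$-run* adds an arbitrary error of sup norm less than $\varepsilon$ to the full state after each letter. A pattern recognizes $L$ at *logarithmic precision* if there are fixed widths and an integer $c\ge1$ with the following property. For every large $T$, there is a hybrid with this pattern and these widths whose $T^{-c}$-runs on words of length at most $T$ all stay within norm $T^c$ and answer correctly.

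A hybrid is *finite-state* if it reaches only finitely many states in exact arithmetic.

Logarithmic precision thus lets each coordinate be stored in $O(\log T)$ bits under any rounding rule. We write $\operatorname{depth}(L)$ for the least length of a pattern that recognizes $L$ at logarithmic precision. A regular language is *solvable* if every group in its syntactic monoid is solvable. This property is decidable from a finite automaton, which is how languages are given throughout.

**Fact 1 ([1]).** Every solvable language is recognized by some hybrid.

The construction is a cascade of cyclic counters and set-reset units. It is finite-state, and its rounding errors grow at most linearly, so $\operatorname{depth}(L)$ is finite for solvable $L$.

For a group $G$, we write $G^{(d)}$ for the derived series and $\gamma_j(G)$ for the lower central series. We put $[g,h]=g^{-1}h^{-1}gh$, and all actions are on the right.

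## 3 Guarded Automata

**Definition 3.** A *reversible automaton* $\mathcal A$ has a finite state set $Q$, a base state $q_0$ and a finite alphabet $\Sigma$ whose letters act as partial injections of $Q$. A formal inverse $\sigma^{-1}$ acts as the inverse partial injection. The language $L(\mathcal A)$ consists of the words $w$ over $\Sigma^\pm=\Sigma\cup\Sigma^{-1}$ with $q_0w=q_0$. Let $F$ be the free group on $\Sigma$.

- A *$d$-completion* extends the letters to permutations of a finite set containing $Q$, which generate a group of derived length at most $d$.
- A *$d$-collision* is a word $v$ representing an element of $F^{(d)}$ such that $q_0v$ is defined and differs from $q_0$.

We regard a finite group with chosen generators as a reversible automaton acting on itself, with the identity as base state.

If $\mathcal A$ has a $d$-completion with group $G$, then $L(\mathcal A)$ is solvable. Indeed, each group in the transition monoid permutes a subset of $Q$ by restrictions of elements of $G$, so it is a quotient of a subgroup of $G$.

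### 3.1 Tilings

A *tile set* is a finite set $\Theta$ with sets $P_1,P_2\subseteq\Theta^2$ of forbidden pairs. A *tiling* is a map $\tau:\mathbb Z^2\to\Theta$ with $(\tau(p),\tau(p+\mathbf e_i))\notin P_i$ for all $p$ and $i$. It is *periodic* if it is invariant under $N\mathbb Z^2$ for some $N\ge1$.

**Fact 2 (Gurevich–Koryakov [7]).** No algorithm halts on every tile set, accepts those with a periodic tiling and rejects those with no tiling.

**Lemma 1.** From a tile set one can compute a finite list of reversible automata, called *candidates*, such that:

1. if there is a periodic tiling, some candidate has a $3$-completion;
2. if there is no tiling, every candidate has a $3$-collision.

*Proof sketch.* The three derived factors hold shifts of the plane, sign changes that record tiles, and translations that test the matching rules. An untileable square gives a polynomial identity, which becomes a collision. The full proof is in Appendix B.

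### 3.2 Guards

We combine automata with disjoint alphabets in two ways. In $\mathcal A\times\mathcal B$, each letter acts on its own coordinate. The *guarded product* $\mathcal G\triangleright\mathcal B$ is the same, except that the letters of $\mathcal B$ act as the identity whenever the *guard* $\mathcal G$ is away from its base state.

Both rules also apply to completions. Given a $d$-completion and an $e$-completion of the factors, the direct product has a $\max(d,e)$-completion. The guarded product has a $(d+e)$-completion, since the resulting group embeds in a wreath product.

**Definition 4.** Add a letter $z$ to the alphabet of a guard $\mathcal G$, and let $F$ be the free group on the enlarged alphabet. A word is a *silent loop* if its guard letters form a loop at the base state and every $z^{\pm1}$ is read away from the base state. Silent loops represent a subgroup $H\le F$. We say that $\mathcal G$

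- *masks* $\mathtt m$ if $z\in H\gamma_j(F)$ for every $j$;
- *masks* $\mathtt a$ if $z\in HF^{(2)}$;
- *masks* $\mathtt{aa}$ if $z\in HF^{(4)}$.

**Lemma 2.** The counter $\mathbb Z_6$ masks $\mathtt m$, and $S_3\times S_3$ masks $\mathtt a$. If $\mathcal A$ has a $3$-collision, then $\mathcal A\times\mathcal A$ masks $\mathtt{aa}$.

*Proof sketch.* The first statement can be checked one prime at a time. For the others, two independent $d$-collisions give a double commutator in $F^{(d+1)}$ that consists of $z$ followed by a silent loop. The full proof is in Appendix B.

## 4 Formal Expressivity at a Fixed Depth

*How many layers does a guarded automaton need?*

### 4.1 Counting with the separable kernel

The separable kernel of [1] evaluates an AUSSM layer with two cumulative sums, one for the phase and one for the drive. Each sum can handle one derived factor.

**Lemma 3.** If $\mathcal A$ has a $(2k-1)$-completion, then $\mathtt a^k$ recognizes $L(\mathcal A)$ at logarithmic precision. The gates and drives can be chosen smooth and independent of $T$.

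*Proof sketch.* The phases of a layer track one abelian extension. Its drives record the Fourier transform of the edge counts in the resulting Cayley graph. These counts determine the next extension, and in the last layer they reveal forbidden moves. The full proof is in Appendix C.

### 4.2 Removing layers

For the lower bound we allow the maps to depend on the position.

**Definition 5.** A *program* of length $T$ and pattern $\pi$ has an initial state and a map $f_{t,\sigma}$ for each $t\le T$ and letter $\sigma$. This map updates layer $\ell$ by $x^\ell\mapsto A\odot x^\ell+B$. Here $A$ has type $\pi_\ell$, and $A,B$ are Borel functions of the values of $x^{<\ell}$ before the step.

The program *separates* $L$ with exponent $c$ if its $T^{-c}$-runs stay within norm $T^c$, and two such runs of length $T$ end in different states whenever exactly one of their words lies in $L$.

An automaton is *$\pi$-feasible* if programs with pattern $\pi$, fixed widths and a fixed exponent separate its language for infinitely many $T$.

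A letter is *neutral* if it fixes every state. If $\mathcal A$ has a neutral letter and $\pi$ recognizes $L(\mathcal A)$ at logarithmic precision, then $\mathcal A$ is $\pi$-feasible. To see this, use the hybrid for length $T+1$ as a program of length $T$. Two runs that end in the same state give the same answer after one more neutral letter.

**Lemma 4.** Let $\mathcal B$ have a neutral letter, and let $\mathcal G$ be one of the guards of Lemma 2, masking $\rho\in\{\mathtt m,\mathtt a,\mathtt{aa}\}$. If $\mathcal G\triangleright\mathcal B$ is $\rho\pi$-feasible, then $\mathcal B$ is $\pi$-feasible.

*Proof sketch.* After erasing the rapidly decaying coordinates, we find a step at which silent words add almost no volume to the reachable set. Masking then lets us execute any letter of $\mathcal B$ while ending in the same state of the layers $\rho$. The full proof is in Appendix D.

### 4.3 Uncomputability

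**Theorem 1.** Fix $k\ge2$ and put $K=\lfloor(4k-2)/3\rfloor$. No algorithm halts on every solvable regular language $L$ and

- accepts if $k$ AUSSM layers recognize $L$ at logarithmic precision;
- rejects if $\operatorname{depth}(L)>K$.

In particular, whether $\operatorname{depth}(L)\le k$ is undecidable for each $k\ge2$. Moreover, for constants $1\le\alpha<4/3$ and $C$, no computable integer function $D$ on solvable languages satisfies
$$\operatorname{depth}(L)\le D(L)\le\alpha\operatorname{depth}(L)+C.$$

*Proof.* Let $\mathcal B_0$ have one state, a neutral letter $o$ and a letter $\bot$ that is nowhere defined. It is not feasible for the empty pattern, whose single state cannot separate $o^T$ from $\bot^T$.

Given a candidate $\mathcal A$ from Lemma 1, put
$$\mathcal G_{\mathtt m}=\mathbb Z_6,\qquad \mathcal G_{\mathtt a}=S_3\times S_3,\qquad \mathcal G_{\mathtt{aa}}=\mathcal A\times\mathcal A .$$
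Cut each $\pi\in\{\mathtt a,\mathtt m\}^K$ into consecutive pairs, with one letter left over if $K$ is odd. Split every pair other than $\mathtt{aa}$ into single letters. This gives $\pi=\rho_1\cdots\rho_r$. Using disjoint alphabets, define
$$\mathcal C_\pi=\mathcal G_{\rho_1}\triangleright\bigl(\cdots\triangleright(\mathcal G_{\rho_r}\triangleright\mathcal B_0)\bigr),\qquad \mathcal C=\prod_\pi\mathcal C_\pi .$$

Suppose that $\mathcal A$ has a $3$-completion. The three guards then have completions of derived length at most $1$, $2$ and $3$. Each pair of letters of $\pi$ contributes at most $3$, and a leftover letter at most $2$. Hence $\mathcal C$ has a completion of derived length at most $\lceil3K/2\rceil\le2k-1$. Its language is solvable, and $\mathtt a^k$ recognizes it by Lemma 3.

Suppose instead that $\mathcal A$ has a $3$-collision, and that $\operatorname{depth}(L(\mathcal C))\le K$. After adding idle layers, some pattern $\pi$ of length $K$ recognizes $L(\mathcal C)$. Restricting the alphabet shows that $\mathcal C_\pi$ is $\pi$-feasible. Applying Lemma 4 $r$ times makes $\mathcal B_0$ feasible for the empty pattern, a contradiction. So $\operatorname{depth}(L(\mathcal C))>K$.

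Now assume that the algorithm exists. Given a tile set, form $L(\mathcal C)$ for every candidate and discard the languages that are not solvable. Accept if the algorithm accepts one of the rest, and reject otherwise. By Lemma 1 this contradicts Fact 2.

Undecidability follows because $K\ge k$. Given $D$, choose $k$ with $\alpha k+C\le K$. Testing $D(L)\le K$ would then be an algorithm of the excluded kind. ∎

Lemma 3 uses states that grow with the input. Undecidability does not depend on this feature.

**Theorem 2.** It is undecidable whether a solvable regular language is recognized, in exact arithmetic, by a finite-state hybrid with at most four layers.

*Proof sketch.* A test letter forces the first three layers to determine the state of a candidate, and a copy of $S_4$ forces them to be unitary. A $3$-completion allows this, whereas a $3$-collision prevents it. The full proof is in Appendix E.

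## 5 Discussion

In the layer model of §2, every solvable language has a hybrid, but its least depth is uncomputable under both precision conventions. At logarithmic precision the hard instances are recognized, in the positive case, by AUSSM layers alone. Any algorithm that outputs a sufficient depth for every solvable language must therefore sometimes ask for about a third more layers than a purely unitary stack needs.

**Limitations.** We do not settle the one-layer problem or whether $4/3$ is the best constant. The theorems do not cover convolutions, or gates that both rotate and decay. Definition 2 excludes models that depend on a particular rounding rule. Lemma 3 uses smooth periodic maps, which we do not implement with fixed-size silu networks; Theorem 2 needs only finite lookup tables. The alphabet grows with the instance. The results concern representation and say nothing about training.

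## A Related Work

**Depth of SSMs.** The closest result is the derived-length formula for groups of Shakerinava et al. [5]. The first step of Appendix E is a version of their lower bound. Heo et al. [8] relate depth to Lie-algebraic structure, Zubić et al. [9] prove depth lower bounds for function composition, and Nowak et al. [10] show that expressivity depends on the arithmetic model. The decision procedure of [6] concerns C-RASP with no bound on depth.

**Extension problems.** Completing partial injections inside a prescribed class of groups is the extension problem of [11]. Related closure problems are decidable at derived lengths one and two [12]. Umirbaev [13] proved that subgroup membership is undecidable in free solvable groups of derived length three. Lemma 1 follows his strategy of placing a group-ring problem in the last derived factor. Tilings have been encoded in metabelian groups [14] and in polynomial difference equations [15], and our matching relations are of the latter kind. Rhodes [16] showed that semidirect products of semigroup classes need not preserve decidability.

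**Techniques.** The edge counts of Lemma 3 are the classical Magnus embedding, described for metabelian groups in [14]. The commutators of Lemma 2 follow Barrington [17]. Lemma 4 adapts the standard argument that slow growth produces almost invariant (Følner) sets.

## B Tilings and Guards

### Proof of Lemma 1

Take the letters $e_1,e_2,r,s,g$ and $s_\theta$ for $\theta\in\Theta$, and the words
$$b_\theta=[s_\theta,r],\qquad \nu=[s,r],\qquad \zeta=[[g,\nu],\nu].$$
Then $b_\theta\in F^{(1)}$ and $\zeta\in F^{(2)}$. For an integer combination $\omega=\sum_i m_iw_i$ of words, put $\zeta^\omega=\prod_i w_i^{-1}\zeta^{m_i}w_i$, in any fixed order. Write $X_\theta=b_\theta-1$, and let $\mathcal R$ consist of
$$e_1-1,\qquad e_2-1,\qquad 1-\sum_\theta X_\theta,\qquad X_\theta\, e_i\,X_{\theta'}\quad\text{for }(\theta,\theta')\in P_i .$$
Let $W$ consist of $e_1$, $e_2$, all $b_\theta$, and all $\zeta^\omega$ with $\omega\in\mathcal R$.

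The candidates are the reversible automata with at most $1+|\zeta|+\sum_{w\in W}|w|$ states in which every $w\in W$ fixes $q_0$, while $q_0\zeta$ is defined and differs from $q_0$.

**A periodic tiling gives a completion.** Let $\tau$ have period $N$. We let the letters act on the functions $f:(\mathbb Z/N)^2\times\mathbb Z/2\to\mathbb F_3$ as follows:

- $(fe_i)(p,j)=f(p-\mathbf e_i,j)$ and $(fr)(p,j)=f(p,j+1)$;
- $s$ multiplies $f(p,j)$ by $(-1)^j$;
- $s_\theta$ does the same, but only where $\tau(p)=\theta$;
- $g$ adds the constant function $\mathbf 1$.

These permutations lie in the iterated semidirect product of translations, sign changes and shifts. All three groups are abelian, so the derived length is at most $3$.

The word $\nu$ acts as $-1$. Hence $[g,\nu]$ adds $-2\cdot\mathbf 1=\mathbf 1$, and so does $\zeta$. It follows that $\zeta^\omega$ adds $\mathbf 1\omega$ for $\omega\in\mathcal R$.

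The word $b_\theta$ changes the sign exactly where $\tau(p)=\theta$. Over $\mathbb F_3$, the operator $X_\theta$ therefore multiplies by the indicator of that set. Since $\tau$ is a tiling, $\mathbf 1\omega=0$ for all $\omega\in\mathcal R$.

So $W$ fixes the zero function and $\zeta$ moves it. Restrict the permutations to the points reached from zero by prefixes of words in $W\cup\{\zeta\}$. The result is a candidate with a $3$-completion.

**No tiling gives a collision.** Let $E$ be the image of $\langle e_1,e_2,b_\theta:\theta\in\Theta\rangle$ in $F/F^{(2)}$. Let $I$ be the right ideal of $\mathbb Z[E]$ generated by $\mathcal R$. Conjugation makes $F^{(2)}/F^{(3)}$ a right $\mathbb Z[E]$-module. Since $W$ contains the generators of $E$, we have $\zeta^\omega\in\langle W\rangle F^{(3)}$ for every $\omega\in I$. We show that $1\in I$.

For $p\in\mathbb Z^2$ put $e^p=e_1^{p_1}e_2^{p_2}$ and $X_\theta(p)=e^pX_\theta e^{-p}$. Since $e^p-1\in I$, every $\omega\in I$ satisfies
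$$e^p\omega e^{-p}=(e^p-1)\omega e^{-p}+\omega e^{-p}\in I .$$
Conjugation on $F^{(1)}/F^{(2)}$ factors through $F/F^{(1)}$, so conjugating by $e^p$ translates the argument of each $X_\theta(\cdot)$ by $p$. Thus for every $p$ the ideal $I$ contains
$$1-\sum_\theta X_\theta(p)\qquad\text{and}\qquad X_\theta(p)X_{\theta'}(p+\mathbf e_i)\quad\text{for }(\theta,\theta')\in P_i .$$
The $X_\theta(p)$ generate a commutative ring $\Lambda$, because $F^{(1)}/F^{(2)}$ is abelian. The set $I\cap\Lambda$ is an ideal of $\Lambda$. By compactness, some finite square $S$ cannot be tiled. Modulo $I\cap\Lambda$,
$$1\equiv\prod_{p\in S}\sum_\theta X_\theta(p)=\sum_{\tau:S\to\Theta}\ \prod_{p\in S}X_{\tau(p)}(p)\equiv0,$$
since every $\tau$ contains a forbidden pair.

Hence $h^{-1}\zeta\in F^{(3)}$ for some concatenation $h$ of words of $W$ and their inverses. In every candidate, $h^{-1}\zeta$ is a $3$-collision. ∎

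### Proof of Lemma 2

We use Mal'cev's theorem that every subgroup of a finitely generated nilpotent group is an intersection of subgroups of finite index [18, 5.4.16].

Let $u$ be the letter of $\mathbb Z_6$. Then $H$ contains $u^6$, $u^2zu^{-2}$ and $u^3zu^{-3}$. In a finite $p$-group quotient of $F$, the subgroup $\langle u^6\rangle$ contains $u^2$ if $p\ne3$, and contains $u^3$ if $p=3$. In either case the image of $H$ contains $z$.

A finite nilpotent group, and each of its subgroups, is the direct product of its Sylow subgroups. So the image of $H$ contains $z$ in every finite nilpotent quotient. Mal'cev's theorem, applied in $F/\gamma_j(F)$, gives $z\in H\gamma_j(F)$.

Now let $v,v'$ be $d$-collisions in the two factors of $\mathcal A\times\mathcal A$. The word $w=zv'z^{-1}v'^{-1}$ lies in $F^{(d)}$ by normality. Therefore
$$wvw^{-1}v^{-1}=z\cdot\bigl(v'z^{-1}v'^{-1}\bigr)\bigl(v\,v'zv'^{-1}z^{-1}\,v^{-1}\bigr)\in F^{(d+1)} .$$
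Both bracketed words are silent loops. Whenever $z^{\pm1}$ is read, the second factor is off its base state in the first bracket, and the first factor is off its base state in the second. Thus $z\in HF^{(d+1)}$.

For $\mathtt{aa}$ take $d=3$. For $\mathtt a$ take $d=1$ and a nontrivial commutator in $S_3$. ∎

## C Counting with the Separable Kernel

### Proof of Lemma 3

Let $G$ be the group of the completion and put $G_i=G/G^{(i)}$. Thus $G_0$ is trivial and $G_{2k-1}=G$. Let $g^i_t\in G_i$ be the image of the first $t$ letters, and define the edge counts
$$N^i_t(g,\sigma)=\#\{r\le t:\ g^i_{r-1}=g,\ \sigma_r=\sigma\}.$$

**One extension.** The kernel $D_i$ of $G_{i+1}\to G_i$ is abelian. Choose a set-theoretic section $s_i$ with $s_i(1)=1$, and put $\kappa_i(g,\sigma)=s_i(g)\,\sigma\,s_i(g\sigma)^{-1}\in D_i$. By induction on $t$,
$$g_t^{i+1}=d_t\,s_i(g^i_t),\qquad d_t=\prod_{r\le t}\kappa_i(g^i_{r-1},\sigma_r)=\prod_{g,\sigma}\kappa_i(g,\sigma)^{N_t^i(g,\sigma)}. \tag{1}$$
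So $g_t^i$ and the counts $N_t^i$ modulo $|G|$ determine $g_t^{i+1}$.

**One layer.** Put $i=2\ell-2$, and suppose that the layers below $\ell$ determine $g^i_t$. Together with $\sigma_t$, they also determine $g^i_{t-1}$. For each character $\chi$ of $D_i$, layer $\ell$ contains the following units, all with gate $A=\chi(\kappa_i(g^i_{t-1},\sigma_t))$:

- a unit $x_\chi$ with initial value $1$ and no drive;
- for each $g\in G_i$ and $\sigma\in\Sigma^\pm$, a unit $x_{\chi,g,\sigma}$ with initial value $0$, whose drive is $A$ if $(g^i_{t-1},\sigma_t)=(g,\sigma)$ and $0$ otherwise.

Unrolling the recurrence gives, at time $t$,
$$x_\chi=\chi(d_t),\qquad x_{\chi,g,\sigma}=\chi(d_t)\sum_{d\in D_i}\overline{\chi(d)}\,N_t^{i+1}(d\,s_i(g),\sigma).$$
The units $x_\chi$ determine $d_t$, and hence $g_t^{i+1}$. Fourier inversion gives
$$N_t^{i+1}(d\,s_i(g),\sigma)=\frac1{|D_i|}\sum_\chi\chi(d)\,\overline{x_\chi}\;x_{\chi,g,\sigma}. \tag{2}$$
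By (1) we also obtain $g_t^{i+2}$, which continues the induction.

**Decoding.** After $k$ layers we know the image of the word in $G$ and its edge counts in $G$. Call $(g,\sigma)$ forbidden if $q_0g\in Q$ and $\sigma$ is undefined at $q_0g$ in $\mathcal A$. A word that can be read from $q_0$ uses no forbidden pair. Any other word uses one at its first undefined step. We accept exactly when the image fixes $q_0$ and every forbidden pair has count zero.

**Precision.** Take $c=3$. If the gates and drives of a layer are exact, each of its units has error at most $T\cdot T^{-3}$, since the gates have modulus one. The exact values have modulus at most $T$, so the error in (2) is $O(1/T)$.

The gates and drives of higher layers depend only on finitely many phase values and on the integers (2) modulo $|G|$. Extend them smoothly, so that they are constant on small fixed neighborhoods of these values and periodic in the counts. For gates, extend the angles. For large $T$, induction on the layers shows that all gates and drives are exact on every $T^{-3}$-run. The decoder rounds in the same way. ∎

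## D Removing Layers

### Proof of Lemma 4

Take a separating program of large length $T$, and put $\varepsilon=T^{-c}$ and $R=T^c$. Call the layers of $\rho$ the *front*. The front evolves independently of the other layers. Let $o$ be the neutral letter of $\mathcal B$. Divide the positions into blocks of length $M=\lfloor\sqrt T\rfloor$. Implied constants may depend on the automata, the widths and $c$, but not on $T$ or the block.

The *silent graph* has as vertices the states of $\mathcal G$ reachable from its base state $q_0$. Its edges are:

- the transitions of $\mathcal G$;
- a loop for each letter of $\Sigma_{\mathcal B}^\pm$ at every $q\ne q_0$;
- loops labelled $o^{\pm1}$ at $q_0$.

Every edge has a reverse edge with the inverse label. Walks in this graph leave the state of $\mathcal B$ unchanged. A word *executes* $\beta\in\Sigma_{\mathcal B}^\pm$ if it consists of a closed walk at $q_0$, then $\beta$, then another closed walk at $q_0$.

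**Claim.** Fix a block and a front state $y$ reached at its start by an $\varepsilon$-run. There is a front state $y'$ such that, for every $\beta$, some word of length $M$ executes $\beta$ and has a front $\varepsilon$-run from $y$ to $y'$.

**Step 1: erasing coordinates.** Suppose first that $\rho=\mathtt m$, and put $\delta=\varepsilon/(4R)$. A front coordinate is *erasable* on an interval of positions if some closed walk at $q_0$ filling that interval gives it a product of gates at most $\delta$.

Start with all coordinates *live*, and with the block minus its last position as the current interval. If a live coordinate is erasable on the right half of the current interval, fix such a walk there, mark the coordinate *erased*, and continue with the left half. Otherwise stop, and call the right half $J$.

The number of rounds is bounded by the width plus one, so $|J|=\Omega(\sqrt T)$. The fixed walks fill the positions after $J$, except the last. Along them, every erased coordinate has a product of gates at most $\delta$.

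Let $J^\circ$ be $J$ without its endpoints. Write $A_{t,\sigma,i}$ for the gate of coordinate $i$, and put
$$\lambda_t=\sum_{i\text{ live}}\max_\sigma\log(1/A_{t,\sigma,i}).$$
Every letter $\sigma$ is the middle letter of a closed walk of length three at $q_0$. We use $u\sigma u^{-1}$ for letters of $\mathcal B$, and $o\sigma\sigma^{-1}$ for $\sigma=u^{\pm1}$. After padding with $o$, a single closed walk on $J$ can therefore read prescribed letters at all positions of $J^\circ$ in one residue class modulo $3$. No live coordinate is erasable on $J$, so each contributes at most $3\log(1/\delta)$ to $\sum_{t\in J^\circ}\lambda_t$. Hence
$$\sum_{t\in J^\circ}\lambda_t=O(\log T). \tag{3}$$

If $\rho$ is $\mathtt a$ or $\mathtt{aa}$, keep every coordinate live, let $J$ be the block minus its last position, and put $\lambda_t=0$.

Restrict the maps $f_{t,\sigma}$ to the space $\mathbb C^n$ of live coordinates, with Lebesgue measure $\mu$. If $n=0$, this is a point of mass one. For $t\in J^\circ$, each $f_{t,\sigma}$ is a Borel bijection with Borel inverse that scales $\mu$ by a constant in $[e^{-2\lambda_t},1]$. For $\mathtt{aa}$ this follows from Fubini's theorem, because the second layer is moved by an isometry for each value of the first.

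**Step 2: almost invariant sets.** For $t$ in the block, let $U_t(q)$ be the set of live parts at time $t$ of the $\varepsilon$-runs from $y$ along silent walks from $q_0$ to $q$. It is a union of open $\varepsilon$-balls, and $U_t(q_0)$ is nonempty. Thus $V_t=\sum_q\mu(U_t(q))$ lies between constant multiples of $\varepsilon^{2n}$ and $R^{2n}$.

For each edge from $q$ to $q'$ labelled $\sigma$,
$$f_{t,\sigma}(U_{t-1}(q))\subseteq U_t(q'). \tag{4}$$
Taking $\sigma=o$ gives $V_t\ge e^{-2\lambda_t}V_{t-1}$ for $t\in J^\circ$. So
$$\eta_t:=\log(V_t/V_{t-1})+3\lambda_t\ \ge\ \lambda_t\ \ge\ 0 .$$
By telescoping and (3), $\sum_{t\in J^\circ}\eta_t=O(\log T)$. For large $T$ we can therefore fix $t\in J^\circ$ with $\eta_t\le\eta:=T^{-1/3}$.

Write $U(q)=U_t(q)$, and write $X\approx Y$ if $\mu(X\triangle Y)=O(\eta V_t)$. The sets $f_{t,o}(U_{t-1}(q))\subseteq U(q)$ have measures summing to at least $e^{-2\lambda_t}V_{t-1}\ge e^{-\eta}V_t$. Hence
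$$f_{t,o}(U_{t-1}(q))\approx U(q)\quad\text{for every }q. \tag{5}$$

Put $h_\sigma=f_{t,\sigma}\circ f_{t,o}^{-1}$, which scales $\mu$ by $1+O(\eta)$. Consider an edge from $q$ to $q'$ labelled $\sigma$. By (4) and (5), $h_\sigma(U(q))$ is contained in $U(q')$ up to measure $O(\eta V_t)$. The reverse edge gives the opposite comparison of measures, so
$$h_\sigma(U(q))\approx U(q'). \tag{6}$$
The graph is connected, so the measures of all the $U(q)$ agree up to $O(\eta V_t)$. In particular, $\mu(U(q_0))=\Omega(V_t)$.

**Step 3: using the mask.** Fix $\beta$. Let the free group $F$ of Definition 4 act on $\mathbb C^n$, with each guard generator $\sigma$ acting as $h_\sigma$ and $z$ acting as $h_\beta$. Relation (6) also gives $h_\sigma^{-1}(U(q'))\approx U(q)$. So every fixed silent loop sends $U(q_0)$ to a set $\approx U(q_0)$.

Write $z=wg$ in $F$, where $w$ is a silent loop and $g$ lies in $F^{(2)}$, $F^{(4)}$ or $\gamma_{6c+2}(F)$, according as $\rho$ is $\mathtt a$, $\mathtt{aa}$ or $\mathtt m$. This choice is independent of $T$. We show that $g$ acts as a translation by a vector $\xi_\beta$ of norm $o(\varepsilon)$.

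*Unitary cases.* Invertible diagonal affine maps form a group of derived length at most $2$. The maps of two unitary layers form a group of derived length at most $4$: its action on the first layer is diagonal affine, and the kernel acts by a diagonal affine map on each fiber. So $g$ acts trivially, and $\xi_\beta=0$.

*Mamba case.* Here $h_\sigma(x)=a\odot x+b$ with $a=1+O(\eta)$. For $x\in U_{t-1}(q_0)$, it sends $f_{t,o}(x)$ to $f_{t,\sigma}(x)$. Both have norm at most $R$, so $b=O(R)$. The same estimates hold for every fixed element of $F$.

The commutator of two such maps is a translation by $O(\eta R)$. Each further commutator with such a map multiplies the translation by $O(\eta)$. The element $g$ is a fixed product of left-normed commutators of weight $6c+2$ and their inverses. Therefore
$$\|\xi_\beta\|=O(\eta^{6c+1}R)=O(T^{-c-1/3})=o(\varepsilon).$$

In every case, (5) and $z=wg$ now give
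$$f_{t,\beta}(U_{t-1}(q_0))-\xi_\beta\ \approx\ h_\beta(U(q_0))-\xi_\beta\ \approx\ U(q_0).$$
There are boundedly many letters $\beta$, and $\mu(U(q_0))=\Omega(V_t)$. For large $T$, the sets on the left therefore have a common point $x^*$.

**Step 4: ending the block.** For each $\beta$, choose a run along a closed walk at $q_0$ up to time $t-1$ such that reading $\beta$ without error gives the live part $x^*+\xi_\beta$. Continue all these runs without error on the same letters: $o$ until the end of $J$, then the fixed walks, then a final $o$.

In the unitary cases the runs already coincide at time $t$. In the Mamba case their live coordinates end $o(\varepsilon)$ apart, because the gates are at most one. Their erased coordinates end at most $2R\delta=\varepsilon/2$ apart. An admissible error at the last position makes them all equal. This proves the claim.

**Step 5: the shorter program.** Apply the claim successively to the $T'=\lfloor T/M\rfloor$ blocks, starting from the initial state. For each block $j$ and letter $\beta$, we obtain a word $w_{j,\beta}$ and a front run whose endpoints do not depend on $\beta$.

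Define step $(j,\beta)$ of a new program by running the remaining layers, without errors, on $w_{j,\beta}$ along this front run. Each layer undergoes a composition of diagonal affine maps whose coefficients are Borel functions of the starting values of the remaining layers below it. Products of gates keep their type. So this is a program of length $T'$ and pattern $\pi$.

Each of its $\varepsilon$-runs comes from an $\varepsilon$-run of the old program. Moreover,
$$\beta_1\cdots\beta_{T'}\in L(\mathcal B)\iff w_{1,\beta_1}\cdots w_{T',\beta_{T'}}\,o^{\,T-MT'}\in L(\mathcal G\triangleright\mathcal B).$$
If two new runs end in the same state, the corresponding old runs agree at time $MT'$. Continued without errors, they agree at time $T$. Since $T\le T'^3$ for large $T$, the new program separates $L(\mathcal B)$ with exponent $3c$. As $T'$ is unbounded, $\mathcal B$ is $\pi$-feasible. ∎

## E Finite-State Hybrids

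### Proof of Theorem 2

**Groups in a finite-state stack.** Suppose that a finite-state hybrid has $j$ AUSSM layers. We show that every group $\Gamma$ in its transition monoid has derived length at most $j$.

The group acts faithfully by permutations on the finite image of its identity element. Let $\Gamma_\ell$ be the subgroup that leaves the first $\ell$ layers of every point of this image unchanged. For fixed values of the lower layers, elements of $\Gamma_{\ell-1}$ act on each coordinate of layer $\ell$ by affine maps permuting a finite subset of $\mathbb C$. These permutations commute, since the maps fix the centroid of the subset. They are trivial if the multipliers are non-negative. Hence $\Gamma_{\ell-1}^{(1)}\le\Gamma_\ell$ always, and $\Gamma_{\ell-1}=\Gamma_\ell$ for a Mamba layer. This proves the bound.

**The language.** For a candidate $\mathcal A$, let $\mathcal C$ be $\mathcal A\times S_4$ with one more letter $\#$. This letter fixes the base state $q_0$ and is undefined elsewhere.

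If $\mathcal A$ has a $3$-completion, so does $\mathcal C$, with $\#$ acting as the identity. Three AUSSM layers containing only the units $x_\chi$ of Appendix C compute $g_t^1,g_t^2,g_t^3$ in turn. Add a Mamba unit with initial value $1$ and no drive, whose gate is $0$ on forbidden pairs and $1$ otherwise. This finite-state hybrid recognizes the solvable language $L(\mathcal C)$.

Now suppose that $\mathcal A$ has a $3$-collision and that a four-layer finite-state hybrid recognizes $L(\mathcal C)$. Let $Y$ be the set of reachable states of its first three layers. Form the graph on pairs $(y,q)$, with $y\in Y$ and $q$ a state of $\mathcal C$, whose edges follow the defined transitions of $\mathcal C$. Choose a strongly connected component $S$ that is reachable from the initial pair and has no outgoing edges. Transitions of $\mathcal C$ can be reversed, so $S$ contains a pair $(y_0,q_0)$. Let the word $w_0$ reach it.

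**On $S$, the state $y$ determines $q$.** Suppose that $(y,q),(y,q')\in S$ with $q\ne q'$. Choose:

- a path $u$ from $(y_0,q_0)$ to $(y,q')$;
- a path $v$ from $(y,q)$ to $(y_0,q_0)$;
- a loop $w$ at $(y_0,q_0)$ that starts with $\#$ and uses every edge of $S$.

The word $w'=uvw$ fixes $y_0$. It is undefined at $q_0$, because injectivity prevents $q'v=q_0$. Every pair of a lower state and a letter used by $w'$ is also used by $w$.

Both words act by diagonal affine maps on the finite set of fourth-layer states that are reachable together with $y_0$. For large and sufficiently divisible $N$, the words $w_0w'^Nw^N$ and $w_0w^N$ reach the same state:

- If the layer is unitary, $w'$ permutes this set, so $w'^N$ acts trivially.
- If a Mamba coordinate has gate product below one along $w$, iterating $w$ converges to a unique fixed point. By finiteness, $w^N$ reaches it.
- Otherwise all gates of that coordinate along $w$, and hence along $w'$, equal one. Then $w'$ is a translation preserving a finite set, so it acts trivially.

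The two words have the same last letter, and only the second lies in $L(\mathcal C)$. This is a contradiction.

**The collision.** The sets $Y(q)=\{y:(y,q)\in S\}$ are therefore disjoint. Two words in the letters of $S_4$ that act identically on $Y$ must then have the same product. So a submonoid of the transition monoid of $Y$ maps onto $S_4$, and by finiteness some group in it does too. Since $S_4$ has derived length $3$, the first three layers are all unitary. The letters thus permute $Y$ and generate a group of derived length at most $3$.

For each transition from $q$ to $q'$, its letter injects $Y(q)$ into $Y(q')$. The reverse transition shows that this injection is a bijection. Let the free group act on $Y$ through the permutations of the positive letters. Following the collision edge by edge, it maps the nonempty set $Y(q_0)$ onto $Y(q)$ for some $q\ne q_0$. But it lies in $F^{(3)}$, so it acts trivially. This contradicts disjointness.

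Hence no finite-state hybrid with at most four layers recognizes $L(\mathcal C)$. As in Theorem 1, a decision procedure applied to the candidates whose language $L(\mathcal C)$ is solvable would contradict Fact 2. ∎
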